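# First and second order stability of psd-convex constraints under uniform perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A psd-convex matrix valued mapping $G$ is replaced by another psd-convex, possibly nonsmooth, mapping at uniform distance $\varepsilon$. We ask how far its derivatives can move. For scalar convex functions, first derivatives can move by $\sqrt\varepsilon$, and nonzero second derivatives are not stable at all. The semidefinite order behaves differently. We characterize the mappings whose second derivatives are stable in measure. For quadratic $G$ we give an algebraic criterion for Lipschitz stability of first derivatives up to a logarithm. For $G(x)=xx^{\mathrm T}$, $x\in\mathbb R^n$, $n\ge2$, the exact order is $\varepsilon\sqrt{\log(1/\varepsilon)}$, and no nonaffine quadratic mapping does better. For quadratic mappings of two variables exactly four orders occur: $\varepsilon$, $\varepsilon\sqrt{\log(1/\varepsilon)}$, $\varepsilon^{2/3}$ and $\varepsilon^{1/2}$. Under transversality and quadratic growth, the upper bounds carry over to optimal solutions of convex semidefinite programs with a smooth objective and a quadratic constraint.

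*Keywords:* Nonlinear semidefinite programming; Psd-convexity; Biquadratic forms; Uniform perturbations; Transversality; Sensitivity analysis

## 1. Introduction

Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices with the semidefinite order. Our subject is the constraint of the convex program

$$\text{(P)}\qquad \min_{x\in\mathbb R^m} f(x)\quad\text{subject to } G(x)\preceq0 .$$

The function $f$ is convex, and $G:\mathbb R^m\to\mathcal S_n$ is *psd-convex* in the sense of Shapiro [14], which means that $v^{\mathrm T}G(\cdot)v$ is convex for every $v\in\mathbb R^n$. A basic example, singled out in [14, Section 2], is the quadratic mapping

$$G(x)=A_0+\sum_{i=1}^m x_iA_i+\tfrac12H(x,x), \tag{1}$$

where $H$ is symmetric, bilinear and $\mathcal S_n$-valued, and $H(y,y)\succeq0$ for all $y$.

The sensitivity results of [14, Section 5] concern perturbations of $G$ that are small together with their derivatives. Suppose instead that we control only values, so that the new constraint mapping $F$ is psd-convex and $\|F-G\|\le\varepsilon$. For smooth $G$, scalar convexity shows that first derivatives change by $O(\sqrt\varepsilon)$. The same order is the standard estimate for optimal solutions under quadratic growth (cf. [1] and [3, Section 4.4]). The function $\frac12x^2+\varepsilon\sin(x/\sqrt\varepsilon)$ shows that for $n=1$ the square root cannot be improved and second derivatives need not converge.

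Does the same hold for matrices? In general it does not. For $G(x)=xx^{\mathrm T}$, the function $v^{\mathrm T}G(\cdot)v$ is constant in directions orthogonal to $v$, so a perturbation cannot oscillate there. Taken for all $v$, these restrictions form an elliptic system.

Section 2 characterizes stability of second derivatives for arbitrary psd-convex mappings. It also shows that, for $m,n\ge2$, a typical mapping has second derivatives that are stable and almost everywhere nonzero. Sections 3 and 4 treat first derivatives of the quadratic mappings (1). Their main results are Theorem 9, which contains the order $\varepsilon\sqrt{\log(1/\varepsilon)}$, and Theorem 10, which settles the case $m=2$. Section 5 applies the estimates to optimal solutions of (P).

Earlier work on psd-convex mappings deals with such matters as duality [14], epigraphs [7] and semidefinite representability [12]. We know of no earlier improvement of the square root estimate. The principle that ellipticity turns weak convergence into strong convergence comes from compensated compactness [15], [11, Section 2]. Our algebraic conditions resemble the optimality and spanning properties of entanglement witnesses [10].

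We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, $B_r$ for the open ball of radius $r$ about the origin, and $\partial_y$ for differentiation in the direction $y$. The second derivative of $F$ at $x$ is identified with the biquadratic form

$$h_F(x)(y,v)=v^{\mathrm T}\partial_y^2F(x)\,v .$$

Biquadratic forms are compared pointwise, and $\|h\|$ is the maximum of $|h(y,v)|$ over unit vectors. A smooth $F$ is psd-convex iff $h_F\ge0$. For $p\in\mathbb R^m$ and $A\in\mathcal S_n$ we put

$$w_{p,A}(y,v)=(p^{\mathrm T}y)^2\,v^{\mathrm T}Av .$$

Positive constants $c,C$ may depend on the unperturbed data, but not on $\varepsilon$ or on the perturbation. The symbol $\asymp$ denotes two-sided bounds with such constants for all small $\varepsilon>0$.

## 2. Convergence of second derivatives

The entries of a psd-convex mapping $F$ are differences of convex functions. By Alexandrov's theorem, $F$ therefore has a second-order Taylor expansion at almost every point, and this defines $h_F(x)$. Mollifications of $F$ are psd-convex, and their second derivatives converge to $h_F$ almost everywhere (see [5, Sections 6.3 and 6.4]).

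**Definition 1.** A nonnegative biquadratic form $h$ is *rigid* if $|w_{p,A}|\le h$ implies that $p=0$ or $A=0$.

If $m=1$ or $n=1$, or if $h$ comes from a diagonal mapping, then only $h=0$ is rigid. For $m,n\ge2$ the form $(y_1v_1+y_2v_2)^2$ is rigid. Indeed, if $p\ne0$ and $w_{p,A}$ vanishes at all zeros of this form, then $v^{\mathrm T}Av$ vanishes on infinitely many hyperplanes, so $A=0$.

**Proposition 2.** *Let $Q$ be a quadratic mapping whose second derivative $h$ is rigid. If psd-convex mappings $F_k$ converge to $Q$ uniformly on $B_3$, then $h_{F_k}\to h$ in $L^1(B_1)$.*

**Proof.** By Fatou's lemma a counterexample would survive sufficiently fine mollification. So we may assume that the $F_k$ are smooth on $B_2$. By convexity, $\mathrm dF_k\to\mathrm dQ$ locally uniformly there [13, Theorem 25.7]. Write $h_k=h_{F_k}$, and fix a nonnegative $\chi\in C_c^\infty(B_2)$ equal to one on $B_1$. Integration by parts gives

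$$\int\chi h_k\to h\int\chi . \tag{2}$$

Let $\tau(g)$ be the mean of a form $g$ over pairs of unit vectors. Then $\|g\|\le C\tau(g)$ for $g\ge0$. The forms $g$ with $|g|\le th$ for some $t$ constitute a linear space. Let $\pi$ be a linear projection whose kernel is this space.

We claim that $\int\chi\|\pi h_k\|\to0$. The pairs $(\int\chi h_k,\int\chi\|\pi h_k\|)$ are bounded. They lie in the convex cone generated by the compact set

$$\{(g,\|\pi g\|)\mid g\ge0,\ \tau(g)=1\}.$$

This cone is closed, because the set lies in a hyperplane missing the origin. Every limit point of the pairs is thus a finite sum $\sum_i(g_i,\|\pi g_i\|)$ with $g_i\ge0$ and $\sum_i g_i=h\int\chi$. Hence all $\pi g_i$ vanish, and the claim follows.

Put $u_k=\chi(F_k-Q)$. Then $h_{u_k}-\chi(h_k-h)\to0$ uniformly, so $\pi h_{u_k}\to0$ in $L^1$. Up to sign, the operator $u\mapsto\pi h_u$ has the symbol $A\mapsto\pi w_{\xi,A}$, which is injective for $\xi\ne0$ by rigidity. Consequently $h_{u_k}$ is obtained from $\pi h_{u_k}$ by a Fourier multiplier that is homogeneous of degree zero and smooth off the origin. Such multipliers are of weak type $(1,1)$ [9, Theorem 7.9.5]. It follows that $\chi h_k\to\chi h$ in measure.

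The nonnegative functions $\chi\tau(h_k)$ now converge in measure, and their integrals converge to the integral of the limit by (2). By Scheffé's lemma they converge in $L^1$. The $\chi h_k$ are therefore uniformly integrable, and they converge in $L^1$ as well. $\square$

For psd-convex $G$, let $\mathcal R(G)$ be the set of points at which $h_G$ exists and is rigid. This set is measurable, since the nonrigid forms make up a countable union of closed sets.

**Theorem 3.** *Let $G:\mathbb R^m\to\mathcal S_n$ be psd-convex.*

(i) *If psd-convex mappings $F_k$ converge to $G$ locally uniformly, then $h_{F_k}\to h_G$ in measure on every bounded measurable subset of $\mathcal R(G)$.*

(ii) *If the complement of $\mathcal R(G)$ has positive measure, then there is such a sequence for which convergence in measure fails on some compact set.*

**Proof.** (i) By Lusin's theorem it suffices to consider a compact set $S\subset\mathcal R(G)$ on which $h_G$ is continuous. Fix $\eta>0$ and $x\in S$. As $r\to0$, the mappings

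$$z\mapsto r^{-2}\big[G(x+rz)-G(x)-r\,\mathrm dG(x)z\big]$$

converge uniformly on $B_3$ to a quadratic mapping with the rigid form $h_G(x)$. Replace $G(x+rz)$ here by $F_k(x+rz)$. Proposition 2 shows that, for each sufficiently small $r<1$ and all large $k$,

$$\int_{x+B_r}\|h_{F_k}-h_G(x)\|\le\eta r^m .$$

For small $r$ we also have $\|h_G-h_G(x)\|\le\eta$ on $S\cap(x+B_r)$. By Vitali's theorem, finitely many disjoint balls of this kind cover $S$ up to measure $\eta$. For large $k$, the integral of $\|h_{F_k}-h_G\|$ over the covered part of $S$ is at most $C\eta$, where $C$ depends only on $S$. This proves (i).

(ii) There are $c>0$ and a compact set $S$ of positive measure such that each $x\in S$ admits $p,A$ with $|p|=1$, $\|A\|=c$ and $|w_{p,A}|\le h_G(x)$. By Egorov's theorem we may assume that mollifications $G_k$ satisfy $\sup_S\|h_{G_k}-h_G\|<\delta_k$, where $\delta_k\to0$.

Put $\tilde G_k=G_k+\delta_k|x|^2I$. Every point of $S$, with its pair $p,A$, is the center of arbitrarily small balls on which $h_{\tilde G_k}\ge|w_{p,A}|+\delta_k$ for unit $y,v$. Choose finitely many disjoint balls of this kind, and cutoff functions $0\le\chi\le1$ supported in them, so that the sets $\{\chi=1\}$ cover at least half of $S$ in measure. On each ball add

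$$\ell^2\chi(x)\cos(p^{\mathrm T}x/\ell)\,A$$

to $\tilde G_k$. This changes the second derivative by $-\chi\cos(p^{\mathrm T}x/\ell)\,w_{p,A}+O(\ell)$. For small $\ell$ the result $F_k$ is psd-convex and lies within $1/k$ of $\tilde G_k$.

As $\ell\to0$, the inequality $|\cos(p^{\mathrm T}x/\ell)|\ge\frac12$ holds on asymptotically two thirds of any bounded measurable set. Hence, for large $k$ and sufficiently small $\ell$, we have $\|h_{F_k}-h_G\|\ge c/4$ on at least a quarter of $S$. $\square$

The psd-convex mappings on $\mathbb R^m$ form a completely metrizable space under locally uniform convergence. For $n=1$ a typical member of this space has zero second derivative almost everywhere (cf. [16]). For matrices the opposite holds.

**Corollary 4.** *Let $m,n\ge2$. For all psd-convex $G$ outside a set of first category, $h_G(x)$ is rigid and nonzero for almost every $x$.*

**Proof.** Equip measurable functions with local convergence in measure. By mollification, $G\mapsto h_G$ is a pointwise limit of continuous maps. By Baire's theorem its points of continuity form a residual set. Theorem 3 identifies them as the mappings with $h_G$ rigid almost everywhere.

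Fix $r,\eta>0$ and put $N(F)=\{x\in B_r\mid h_F(x)=0\}$. It remains to show that the set of $F$ with $\operatorname{vol}N(F)<\eta$ has dense interior.

Let $G$ be a point of continuity. It has an open neighborhood $\mathcal U$ on which $\operatorname{vol}(N(F)\setminus N(G))<\eta/2$. Take a quadratic $Q$ with nonzero rigid second derivative, and any $t>0$ so small that $G+tQ\in\mathcal U$. On $N(G)$ the second derivative of $G+tQ$ equals $th_Q$. Theorem 3(i) then gives $\operatorname{vol}(N(F)\cap N(G))<\eta/2$ for all $F$ near $G+tQ$. So $G+tQ$ is an interior point of the set in question. $\square$

## 3. Upper bounds for first derivatives

From now on $m\ge2$, the mapping $G$ has the form (1), and $h(y,v)=v^{\mathrm T}H(y,y)v$. We study the modulus

$$\omega(\varepsilon)=\sup\big\{\operatorname{Lip}(F-G;B_1)\ \big|\ F\text{ is psd-convex on }B_2,\ \ \|F-G\|\le\varepsilon\text{ on }B_2\big\}, \tag{3}$$

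where $\operatorname{Lip}$ denotes the Lipschitz constant. It depends only on $h$, and linear perturbations give $\omega(\varepsilon)\ge\varepsilon/2$.

For upper bounds it suffices to estimate $\mathrm dE(0)$ for mappings $E$ satisfying

$$E\in C^\infty(B_4),\qquad h_E\ge-h,\qquad \|E\|\le\varepsilon . \tag{4}$$

Indeed, let $\tilde E$ be a fine mollification of $F-G$ and let $x\in B_1$. Then $E(z)=64\tilde E(x+z/8)$ satisfies (4) with $64\varepsilon$ in place of $\varepsilon$, and $\mathrm dE(0)=8\,\mathrm d\tilde E(x)$.

Let $E$ satisfy (4), let $x\in B_3$, and let $y,v$ be unit vectors. Taylor's formula gives

$$s\,v^{\mathrm T}\partial_yE(x)v\le2\varepsilon+\tfrac12s^2h(y,v),\qquad |s|\le1. \tag{5}$$

Taking $s=\pm\sqrt\varepsilon$, we recover the classical estimate

$$\|\mathrm dE\|\le C\sqrt\varepsilon\ \text{ on }B_3,\qquad\text{and hence}\qquad \omega(\varepsilon)\le C\sqrt\varepsilon . \tag{6}$$

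Improvements come from the zero set

$$\mathcal Z=\{(y,v)\mid |y|=|v|=1,\ h(y,v)=0\}.$$

For $(y,v)\in\mathcal Z$, inequality (5) with $s=\pm1$ yields $|v^{\mathrm T}\partial_yE\,v|\le2\varepsilon$ on $B_3$. So the nonnegative function $v^{\mathrm T}\partial_y^2E\,v$ satisfies

$$\int_J v^{\mathrm T}\partial_y^2E\,v\le4\varepsilon,\qquad \int_{B_\rho}v^{\mathrm T}\partial_y^2E\,v\le C\varepsilon\rho^{m-1} \tag{7}$$

for every segment $J\subset B_3$ parallel to $y$ and every $\rho\le3$. Two conditions express that $\mathcal Z$ is large.

**(Z1)** If $(p^{\mathrm T}y)\,v^{\mathrm T}Av=0$ on $\mathcal Z$, where $p\in\mathbb R^m$ and $A\in\mathcal S_n$, then $p=0$ or $A=0$.

**(Z2)** If $(p^{\mathrm T}y)(a^{\mathrm T}v)=0$ on $\mathcal Z$, where $p\in\mathbb R^m$ and $a\in\mathbb R^n$, then $p=0$ or $a=0$.

Taking $A=aa^{\mathrm T}$ shows that (Z1) implies (Z2).

Let $T_r$ be the mean of $\mathrm dE$ over $B_r$, and let $\operatorname{osc}(r)$ be the mean of $\|\mathrm dE-T_r\|$ over $B_r$. The next result is an elliptic estimate of a standard type.

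**Proposition 5.** *Let $y_j$ be finitely many unit vectors and let $\Lambda_j$ be linear maps on $\mathcal S_n$. Suppose that for all $\xi\ne0$ and $A\ne0$ some $(\xi^{\mathrm T}y_j)\Lambda_jA$ is nonzero. If $E$ satisfies (4) and, for some $a,b\ge0$,*

$$\sum_j\int_{B_\rho}|\Lambda_j\partial_{y_j}^2E|\le\rho^{m-1}(a+b\sqrt\rho),\qquad 0<\rho\le3,$$

*then $\operatorname{osc}(r)\le C(\varepsilon+a+b\sqrt r)$ for $0<r\le1$. The constant depends only on the $y_j$ and $\Lambda_j$.*

**Proof.** The symbol $A\mapsto((\xi^{\mathrm T}y_j)^2\Lambda_jA)_j$ is injective for $\xi\neq0$. Its Moore–Penrose inverse is smooth there and homogeneous of degree $-2$. So for $u\in C_c^\infty$, the differential $\mathrm du$ is recovered from the $\Lambda_j\partial^2_{y_j}u$ by Fourier multipliers of degree $-1$. Since $m\ge2$, this gives

$$\mathrm du=\sum_jK_j*\Lambda_j\partial_{y_j}^2u,$$

where the kernels $K_j$ are smooth off the origin and homogeneous of degree $1-m$ [9, Theorems 7.1.16 and 7.1.18].

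Take $u=\chi E$, where $\chi\in C_c^\infty(B_3)$ equals one on $B_2$, and let $x\in B_1$. The terms containing derivatives of $\chi$ are supported at distance at least one from $x$. After an integration by parts they contribute $O(\varepsilon)$. Thus

$$\mathrm dE(x)=\sum_j\int K_j(x-z)\,\chi(z)\,\Lambda_j\partial_{y_j}^2E(z)\,\mathrm dz+O(\varepsilon).$$

The mean of $\|K_j(x-z)-K_j(x'-z)\|$ over $x,x'\in B_r$ is at most $Cr(|z|+r)^{-m}$. For $|z|\le2r$ this follows by integrating $|x-z|^{1-m}$, and for $|z|>2r$ from the mean value theorem. Splitting the integral into dyadic shells, we obtain

$$\operatorname{osc}(r)\le C\varepsilon+C\sum_{i\ge0}2^{-i}\big(a+b\sqrt{2^ir}\big)\le C(\varepsilon+a+b\sqrt r).\qquad\square$$

Convexity lets us pass from means to the value at the origin. For unit $v$, the function

$$\varphi(x)=v^{\mathrm T}(E(x)-T_rx)v+\tfrac12\|h\|\,|x|^2$$

is convex. Hence $\nabla\varphi(0)^{\mathrm T}x\le\nabla\varphi(x)^{\mathrm T}x\le r|\nabla\varphi(x)|$ on $B_r$. Averaging over the half-ball on which the left side is nonnegative gives

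$$\|\mathrm dE(0)-T_r\|\le C(\operatorname{osc}(r)+r). \tag{8}$$

We also have $\|T_{r/2}-T_r\|\le2^m\operatorname{osc}(r)$, and $\|T_R\|\le C\varepsilon/R$ by the divergence theorem. Therefore, for $\varepsilon\le R\le1$,

$$\|\mathrm dE(0)\|\le C\Big(\frac\varepsilon R+\sum_{i\ge0,\ 2^{-i}R\ge\varepsilon}\operatorname{osc}(2^{-i}R)\Big). \tag{9}$$

**Theorem 6.** *Let $G$ be a quadratic psd-convex mapping. Under* (Z1), *$\omega(\varepsilon)\le C\varepsilon\log(1/\varepsilon)$ for small $\varepsilon$. Under* (Z2), *$\omega(\varepsilon)\le C\varepsilon^{2/3}$ for small $\varepsilon$.*

**Proof.** Assume (Z1). By compactness of the set of pairs $(\xi,A)$ of unit norm, there are finitely many $(y_j,v_j)\in\mathcal Z$ such that the maps $\Lambda_jA=v_j^{\mathrm T}Av_j$ satisfy the hypothesis of Proposition 5. By (7) we can take $a=C\varepsilon$ and $b=0$. Hence

$$\operatorname{osc}(r)\le C\varepsilon,\qquad 0<r\le1. \tag{10}$$

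The first assertion follows from (9) with $R=1$.

Assume (Z2). Applying this condition to a nonzero row of $A$, we can select points of $\mathcal Z$ in the same way, now with $\Lambda_jA=Av_j$. For $(y,v)\in\mathcal Z$ we have $H(y,y)v=0$. The matrix $W=H(y,y)+\partial_y^2E$ is positive semidefinite, so

$$|\partial_y^2E\,v|^2=|Wv|^2\le(\operatorname{tr}W)\,v^{\mathrm T}\partial_y^2E\,v .$$

Integrating along chords and using (6), we find $\int_{B_\rho}\operatorname{tr}W\le C\rho^{m-1}(\rho+\sqrt\varepsilon)$. By (7) and the Cauchy–Schwarz inequality, Proposition 5 applies with $a=C\varepsilon^{3/4}$ and $b=C\sqrt\varepsilon$. Now (9) gives

$$\|\mathrm dE(0)\|\le C\big(\varepsilon/R+\sqrt{\varepsilon R}+\varepsilon^{3/4}\log(1/\varepsilon)\big).$$

Take $R=\varepsilon^{1/3}$. $\square$

**Remarks.** Condition (Z1) holds for $X\mapsto X^2$ on $\mathcal S_n$, $n\ge2$. Here $\mathcal Z$ contains all pairs $(uu^{\mathrm T},v)$ with $u,v$ orthonormal. Suppose that $(u^{\mathrm T}Pu)(v^{\mathrm T}Av)$ vanishes on these pairs. Both factors are analytic functions on the connected group $SO(n)$, so one of them vanishes identically.

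Condition (Z1) also holds for $G(x)=D(x)^{\mathrm T}D(x)$, where $D$ is a generic linear mapping into the $k\times n$ matrices, $1\le k<m$ and $n\ge2$. To see this, put $v^s=(1,s,0,\dots,0)$ for $s=0,\dots,k$. Consider the requirement that the maps $y\mapsto D(y)v^s$ be surjective and their kernels span $\mathbb R^m$. It is Zariski open, and it is met when $D(y)v=(v_1y_{i+1}-v_2y_i)_{i=1}^k$. Under this requirement, any $p\ne0$ is nonorthogonal to one of the kernels. This persists for $v$ near the corresponding $v^s$, so $v^{\mathrm T}Av$ in (Z1) must vanish on an open set.

The logarithm in Theorem 6 arises because each dyadic scale may contribute $\varepsilon$. In an important class of examples the contributions are square summable.

**Theorem 7.** *Let $G$ be a quadratic psd-convex mapping. Suppose that $\mathbb R^m$ is a sum of subspaces $V$ such that, on each $V\times\mathbb R^n$, the form $h$ is either zero or the square of a bilinear form of rank at least two. Then $\omega(\varepsilon)\le C\varepsilon\sqrt{\log(1/\varepsilon)}$ for small $\varepsilon$.*

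**Proof.** We first treat $m=n=2$ and $h=(y^{\mathrm T}v)^2$. The argument following Definition 1 verifies (Z1), so (10) is available. Let $E$ satisfy (4), and put $u=(\cos\theta,\sin\theta)$ and $t=(-\sin\theta,\cos\theta)$. Then $(u,t)\in\mathcal Z$. Define

$$\mu(x,\theta)=t^{\mathrm T}\partial_u^2E(x)\,t,\qquad \bar\mu(x)=\int_0^{2\pi}\mu(x,\theta)\,\mathrm d\theta,$$

$$q(x,\theta)=t^{\mathrm T}\partial_tE(x)\,t-u^{\mathrm T}\partial_uE(x)\,t .$$

For fixed $x$, the function $\mu$ is a nonnegative trigonometric polynomial of degree at most four. Equivalence of norms gives $|\mu_{\theta\theta}|\le C\bar\mu$. The elementary inequality $g'^2\le2g\max|g''|$ for nonnegative periodic functions (cf. [8]) then yields $\mu_\theta^2\le C\mu\bar\mu$. Since $u'=t$ and $t'=-u$, we also have

$$\mu_\theta=2t^{\mathrm T}\partial_t\partial_uE\,t-2u^{\mathrm T}\partial_u^2E\,t=2\,\partial_uq .$$

We integrate this identity along the rays $x=su$:

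$$\int_0^{2\pi}\!\!\int_{\varepsilon/2}^1\Big|\frac{\mathrm d}{\mathrm ds}q(su,\theta)\Big|\,\mathrm ds\,\mathrm d\theta\le C\Big(\int_0^{2\pi}\!\!\int_0^1\mu(su,\theta)\,\mathrm ds\,\mathrm d\theta\Big)^{1/2}\Big(\int_{\varepsilon/2<|x|<1}\frac{\bar\mu(x)}{|x|}\,\mathrm dx\Big)^{1/2}. \tag{11}$$

By the first inequality in (7), the first integral on the right is at most $8\pi\varepsilon$. By the second, $\int_{B_\rho}\bar\mu\le C\varepsilon\rho$, so the last integral is at most $C\varepsilon\log(1/\varepsilon)$. Thus (11) is bounded by $C\varepsilon\sqrt{\log(1/\varepsilon)}$.

For $s\in[\varepsilon/2,\varepsilon]$ and $s'\in[\frac12,1]$ we have

$$|q(0,\theta)|\le2\|\mathrm dE(0)-\mathrm dE(su)\|+|q(su,\theta)-q(s'u,\theta)|+2\|\mathrm dE(s'u)\| .$$

Average this over $s,s',\theta$. The first and third terms contribute $O(\varepsilon)$, by (8), (10) and $\|T_1\|\le C\varepsilon$. The middle term is controlled by (11). Together with (5), this gives

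$$\int_0^{2\pi}\big(|q(0,\theta)|+|t^{\mathrm T}\partial_uE(0)\,t|\big)\,\mathrm d\theta\le C\varepsilon\sqrt{\log(1/\varepsilon)} .$$

The left side is a seminorm of the linear map $T=\mathrm dE(0)$, and we check that it is a norm. If it vanishes, then $t^{\mathrm T}T(u)t=0$ for all $\theta$. Differentiating in $\theta$ gives $t^{\mathrm T}T(t)t=2u^{\mathrm T}T(u)t$. Together with $q=0$, this forces $t^{\mathrm T}T(t)t=0$. So $t^{\mathrm T}T(\cdot)t=0$ for every $t$, and $T=0$. The planar case is proved.

In the general case it suffices to bound $\mathrm dE(0)$ on each subspace $V$. If $h$ vanishes there, use (5). Otherwise $h=\sigma^2$ on $V\times\mathbb R^n$, with $\sigma$ bilinear of rank at least two. Any pair with $\sigma(y^1,v^1)=1$ extends to vectors with $\sigma(y^i,v^j)=\delta_{ij}$, $i,j=1,2$. Put $Y=[y^1,y^2]$ and $U=[v^1,v^2]$. For a small fixed $\kappa>0$, the planar case applies to

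$$z\mapsto\kappa^{-2}U^{\mathrm T}E(\kappa Yz)\,U,$$

and it bounds $(v^1)^{\mathrm T}\partial_{y^1}E(0)\,v^1$. The pairs with $\sigma\ne0$ are dense, so finitely many such quantities determine $\mathrm dE(0)$ on $V$. $\square$

## 4. Lower bounds and exact orders

All perturbations in this section are smooth and globally defined.

**Proposition 8.** *Let $G$ be a quadratic psd-convex mapping, and consider the following cases:*

(i) *$h$ is not rigid, and $\beta(\varepsilon)=\sqrt\varepsilon$;*

(ii) *condition* (Z1) *fails, and $\beta(\varepsilon)=\varepsilon^\alpha$ for a suitable $\alpha\in(0,1)$;*

(iii) *there are nonzero $p,A$ with*

$$(p^{\mathrm T}y)^2(v^{\mathrm T}Av)^2\le C\,h(y,v)\,|v|^2\quad\text{for all }y,v, \tag{12}$$

*and $\beta(\varepsilon)=\varepsilon^{2/3}$;*

(iv) *$h\ne0$, and $\beta(\varepsilon)=\varepsilon\sqrt{\log(1/\varepsilon)}$.*

*In each case there is a linear map $T\ne0$ such that, for every small $\varepsilon$, some smooth $E:\mathbb R^m\to\mathcal S_n$ satisfies*

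$$h_E\ge-h,\qquad\|E\|\le\varepsilon\ \text{ on }B_3,\qquad \mathrm dE(0)=\gamma T\ \text{ with }\ \gamma\asymp\beta(\varepsilon).$$

*In particular, $\omega(\varepsilon)\ge c\beta(\varepsilon)$.*

**Proof.** It is enough to obtain $\|E\|\le C\varepsilon$, since division by $C\ge1$ preserves $h_E\ge-h$.

(i) Choose nonzero $p,A$ with $|w_{p,A}|\le h$, and take $E(x)=\varepsilon\sin(p^{\mathrm T}x/\sqrt\varepsilon)A$.

(ii) Some nonzero $w_{p,A}$ vanishes on $\mathcal Z$. By the Łojasiewicz inequality [2, Corollary 2.6.7], there is an integer $\nu\ge2$ with $|w_{p,A}|^\nu\le Ch$ on unit vectors. Young's inequality gives $\varepsilon^{1-1/\nu}|w_{p,A}|\le h+C_0\varepsilon$ there. Take

$$E(x)=\varepsilon\sin\big(\varepsilon^{-1/(2\nu)}p^{\mathrm T}x\big)A+C_0\varepsilon|x|^2I,\qquad\alpha=1-\frac1{2\nu}.$$

(iii) Scale $A$ so that $C=1$ in (12). Choose $\phi\in C_c^\infty(\mathbb R)$ with $\phi'(0)=1$. Define $\psi$ by $\psi''=\frac14(\phi'')^2$ and $\psi(0)=\psi'(0)=0$, so that $|\psi(s)|\le C|s|$. With $\ell=\varepsilon^{1/3}$, put

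$$E(x)=\ell^3\phi(p^{\mathrm T}x/\ell)A+\ell^4\psi(p^{\mathrm T}x/\ell)I .$$

For unit $v$, inequality (12) gives

$$h+h_E\ge(p^{\mathrm T}y)^2\big(v^{\mathrm T}Av+\tfrac12\ell\phi''\big)^2\ge0 .$$

Moreover $\|E\|\le C\ell^3$ on $B_3$, and $\mathrm dE(0)y=\ell^2(p^{\mathrm T}y)A$.

(iv) Choose $b$ with $H(b,\cdot)\ne0$. Put

$$\lambda=\sqrt{\log(1/\varepsilon)}\ge1,\qquad\delta=\varepsilon/\lambda,\qquad\rho(x)=\sqrt{|x|^2+\delta^2},$$

and note that $\lambda^2\le\log(1/\delta)\le2\lambda^2$. We look for $E$ in the form

$$E(x)=E_1(x)+g(\rho)I,\qquad E_1(x)=\delta(\log\rho)\,H(b,x).$$

The term $E_1$ imitates a translation of $G$ that drifts slowly from scale to scale. The scalar term restores convexity.

Fix a unit vector $y$ and write $x=sy+z$ with $z\perp y$. Put $\sigma=\sqrt{|z|^2+\delta^2}/\rho$. We have $|\partial_y\log\rho|\le1/\rho$ and $|\partial_y^2\log\rho|\le1/\rho^2$. Hence

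$$\partial_y^2E_1=2aH(b,y)+\delta(\partial_y^2\log\rho)H(b,z)$$

with a scalar $a$ satisfying $|a|\le3\delta/(2\rho)$. Expanding $H(y+ab,y+ab)\succeq0$ gives $H(y,y)+2aH(b,y)\succeq-a^2H(b,b)$. We also have $|z|\le\sigma\rho$ and $\sigma\le\lambda^{-1}+\lambda\sigma^2$. So, for some constant $C_0$,

$$\partial_y^2(G+E_1)\succeq-C_0\Big(\frac{\delta^2}{\rho^2}+\frac{\delta}{\lambda\rho}+\frac{\lambda\delta\sigma^2}{\rho}\Big)I . \tag{13}$$

Define $g$ on $(0,\infty)$ by

$$g''(\rho)=C_0\Big(\frac{\delta^2}{\rho^2}+\frac\delta{\lambda\rho}\Big),\qquad g'(\delta)=3C_0\lambda\delta,\qquad g(\delta)=0 .$$

For $\rho\ge\delta$ we have $g'\ge3C_0\lambda\delta$ and $g''\le2C_0\lambda\delta/\rho$. Therefore

$$\partial_y^2\,g(\rho)=g''+\Big(\frac{g'}\rho-g''\Big)\sigma^2\ge g''+\frac{C_0\lambda\delta\sigma^2}{\rho}.$$

By (13), the mapping $G+E$ is psd-convex.

For $\delta\le\rho\le4$,

$$g'(\rho)\le3C_0\lambda\delta+C_0\delta+C_0\frac\delta\lambda\log\frac4\delta\le C\varepsilon .$$

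Since $\|E_1\|\le C\delta$ on $B_3$, we get $\|E\|\le C\varepsilon$ there. Finally, $\mathrm dE(0)=-\delta\log(1/\delta)\,H(b,\cdot)$ and $\delta\log(1/\delta)\asymp\varepsilon\lambda$. $\square$

Combining Proposition 8 with (6) and Theorems 6 and 7, we obtain the following.

**Theorem 9.** *Let $G$ be a nonaffine quadratic psd-convex mapping on $\mathbb R^m$, $m\ge2$. For all small $\varepsilon$:*

(i) *We have $c\,\varepsilon\sqrt{\log(1/\varepsilon)}\le\omega(\varepsilon)\le C\sqrt\varepsilon$.*

(ii) *The bound $\omega(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$ holds if and only if* (Z1) *holds. Otherwise $\omega(\varepsilon)\ge c\,\varepsilon^\alpha$ for some $\alpha<1$.*

(iii) *Under the hypothesis of Theorem 7,*

$$\omega(\varepsilon)\asymp\varepsilon\sqrt{\log(1/\varepsilon)} .$$

*This applies to $G(X)=XX^{\mathrm T}$ on the $n\times k$ matrices, for all $n\ge2$ and $k\ge1$.*

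For the last statement, take as the subspaces $V$ those corresponding to the individual columns of $X$.

For two variables the order can be found in every case.

**Theorem 10.** *Let $G:\mathbb R^2\to\mathcal S_n$ be a quadratic psd-convex mapping. If $h$ is not rigid, then $\omega(\varepsilon)\asymp\sqrt\varepsilon$. If $h$ is rigid, then $H(y,y)$ has the same rank $k$ for all $y\ne0$, and*

$$\omega(\varepsilon)\asymp\begin{cases}\varepsilon,&k=0,\\[2pt] \varepsilon\sqrt{\log(1/\varepsilon)},&k=1,\\[2pt] \varepsilon^{2/3},&k\ge2 .\end{cases}$$

**Proof.** The nonrigid case follows from (6) and Proposition 8(i). Let $h$ be rigid.

By Calderón's theorem [4], a nonnegative biquadratic form on $\mathbb R^2\times\mathbb R^n$ is a sum of squares of bilinear forms. So $h=|D(y)v|^2$ for a real pencil $D(y)=y_1D_1+y_2D_2$. By Kronecker's theorem [6, Chapter XII], real invertible row and column operations bring $D$ to a block diagonal form. Apart from zero rows, the blocks are of three types:

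- blocks $L_j$, $j\ge0$, of size $j\times(j+1)$, with rows $y_2v_i-y_1v_{i+1}$;
- their transposes $L_j^{\mathrm T}$, $j\ge1$, which are injective for every $y\ne0$;
- a square pencil whose determinant is not identically zero.

These operations change the coordinates of $v$ and replace $h$ by a form comparable to it within constant factors. They do not affect rigidity, (Z2) or the existence of $p,A$ in (12).

We show that only blocks $L_j$ occur. Suppose that a block, acting on a group $v'$ of coordinates, is injective for all real $y\ne0$. Then $h\ge c|y|^2|v'|^2$, which contradicts rigidity. Suppose next that the square block $D'$ is singular at some real $y^0\ne0$. Take $e\ne0$ with $e^{\mathrm T}D'(y^0)=0$. Then $e^{\mathrm T}D'(y)v'=(p^{\mathrm T}y)(a^{\mathrm T}v')$, and $p,a\ne0$ because $\det D'\not\equiv0$. The square of this product is at most $Ch$, which again contradicts rigidity.

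It follows that, for every $y\ne0$, the rank of $H(y,y)$ is the total number $k$ of rows of the blocks $L_j$. The kernel of $L_j(y)$ is spanned by $(y_1^j,y_1^{j-1}y_2,\dots,y_2^j)$. Hence the kernels of $D(y)$ along any infinite set of directions span $\mathbb R^n$, and (Z2) holds.

If $k=0$, use (5). If $k=1$, then $h$ is the square of a bilinear form of rank two, and Theorem 9(iii) applies. If $k\ge2$, take two different rows $r_i=y_2v_i-y_1v_{i+1}$ and $r_l=y_2v_l-y_1v_{l+1}$. Then

$$v_{l+1}r_i-v_{i+1}r_l=y_2\,(v_iv_{l+1}-v_lv_{i+1}),$$

and the quadratic form in parentheses is nonzero. This gives (12). Proposition 8(iii) and Theorem 6 now yield $\omega(\varepsilon)\asymp\varepsilon^{2/3}$. $\square$

**Remarks.** The order $\varepsilon^{2/3}$ already occurs for the $3\times3$ mapping

$$G(x)=D(x)^{\mathrm T}D(x),\qquad D(x)=\begin{pmatrix}x_2&-x_1&0\\0&x_2&-x_1\end{pmatrix}.$$

For $m=n=2$, the proof shows that a nonzero rigid form is the square of a nondegenerate bilinear form. By Corollary 4, the second-order part of a typical psd-convex mapping $\mathbb R^2\to\mathcal S_2$ is therefore, at almost every point, $xx^{\mathrm T}$ in suitable linear coordinates.

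For $m\ge3$ we have not determined the order of $\omega$ for every rigid form. Even under (Z1), our general bounds leave the power of the logarithm between $\frac12$ and $1$.

## 5. Sensitivity of optimal solutions

We return to (P), with an optimal solution placed at the origin. Let the columns of $N$ form a basis of the null space of $G(0)$, and let $d$ be its dimension. The *transversality* condition of [14, Proposition 6] says that the map $y\mapsto N^{\mathrm T}[\mathrm dG(0)y]N$ is onto $\mathcal S_d$. *Quadratic growth* means that, for some $\kappa>0$,

$$f(x)\ge f(0)+\kappa|x|^2$$

at all feasible $x$ near the origin. Its relation to the second-order conditions of [14, Section 4] is discussed in [3, Section 5.3].

**Theorem 11.** *Let $f$ be convex and twice continuously differentiable, and let $G$ be quadratic and psd-convex. Suppose that the origin solves* (P) *and satisfies transversality and quadratic growth. Let $\varepsilon$ be small, and let $F:\mathbb R^m\to\mathcal S_n$ be any psd-convex mapping with $\|F-G\|\le\varepsilon$ on $B_2$. Then the program*

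$$\min_{x\in\mathbb R^m} f(x)\quad\text{subject to }F(x)\preceq0$$

*has an optimal solution, and every optimal solution $\bar x$ satisfies $|\bar x|\le C\omega(\varepsilon)$.*

**Proof.** We transfer the perturbation from the constraint to the objective, and then argue as in [3, Proposition 4.32].

Choose a basis in which $G(0)$ is block diagonal, with a zero first block and a negative definite second block. For $Y$ near $G(0)$, put $\Xi(Y)=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}$. Then $Y\preceq0$ iff $\Xi(Y)\preceq0$. By transversality, $\Xi\circ G$ is a submersion at the origin. Complete it to a local diffeomorphism $\Psi=(\Xi\circ G,\zeta)$, and set

$$\Theta(x,A)=\Psi^{-1}\big(\Xi(G(x)+A),\zeta(x)\big).$$

If $G(0)\prec0$, simply take $\Theta(x,A)=x$. In both cases $\Theta$ is smooth near $(0,0)$ and $\Theta(x,0)=x$.

Let $V\subset B_1$ be a small fixed closed ball about the origin, and put $\Phi(x)=\Theta(x,F(x)-G(x))$. On $V$ we have $F(x)\preceq0$ iff $G(\Phi(x))\preceq0$. The functions $\Theta(x,A)-x$ and $f(\Theta(x,A))-f(x)$ are $C^2$ and vanish at $A=0$. Hence $\Phi-\mathrm{id}$ and $e=f\circ\Phi-f$ are bounded by $C\varepsilon$ on $V$. Their Lipschitz constants are at most $C(\varepsilon+\omega(\varepsilon))\le C\omega(\varepsilon)$.

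By the contraction principle there is $x_1\in V$ with $\Phi(x_1)=0$. This point is feasible for the perturbed program. Let $\bar x$ minimize $f$ over the perturbed feasible points in $V$. Since $f(\bar x)\le f(x_1)$,

$$\kappa|\Phi(\bar x)|^2\le f(\Phi(\bar x))-f(\Phi(x_1))\le e(\bar x)-e(x_1)\le C\omega(\varepsilon)|\bar x-x_1|\le2C\omega(\varepsilon)|\Phi(\bar x)| .$$

Thus $|\bar x|\le C\omega(\varepsilon)$. All these minimizers are interior to $V$. By convexity they are exactly the optimal solutions of the perturbed program. $\square$

The lower bounds of Section 4 are also attained by optimal solutions. Put $Q(x)=\frac12H(x,x)$ and, for $\Omega\succ0$, consider

$$\min_{x,Y}\ \tfrac12|x|^2+\operatorname{tr}\Omega Y\quad\text{subject to }Q(x)-Y\preceq0 . \tag{14}$$

The origin solves this program. Transversality holds because of the variable $Y$, and quadratic growth holds because every feasible $Y$ is positive semidefinite. The upper bounds of Section 3 for $Q$ remain valid for $Q(x)-Y$, since derivatives of a perturbation with respect to $Y$ are $O(\varepsilon)$ by (5).

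**Proposition 12.** *In each case of Proposition 8 there is $\Omega\succ0$ with the following property. For every small $\varepsilon$, the constraint mapping of (14) can be replaced by a smooth psd-convex mapping, within $\varepsilon$ of it on $B_2$, so that the optimal solution moves by at least $c\beta(\varepsilon)$.*

**Proof.** Take $T$, $E$ and $\gamma$ from Proposition 8. Choose $\Omega\succ0$ so that the linear function $\operatorname{tr}\Omega T(y)=a^{\mathrm T}y$ is nonzero. Let $S\succ0$ be the Hessian matrix of $\frac12|x|^2+\operatorname{tr}\Omega Q(x)$, and put $\bar x=-\gamma S^{-1}a$. Then $|\bar x|\asymp\beta(\varepsilon)$.

The mapping $Q(x)+E(x-\bar x)-Y$ is psd-convex and lies within $\varepsilon$ of $Q(x)-Y$ on $B_2$. With this constraint, the optimal $Y$ equals $Q(x)+E(x-\bar x)$. The optimal $x$ then minimizes the strongly convex function

$$\tfrac12x^{\mathrm T}Sx+\operatorname{tr}\Omega E(x-\bar x).$$

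Its gradient at $\bar x$ is $S\bar x+\gamma a=0$. $\square$

These results bear on the statistical setting at the end of [14]. Under the assumptions of Theorem 11, let $G$ be estimated by random psd-convex mappings $G_N$, of which we know only that

$$\sup_{B_2}\|G_N-G\|=O_p(N^{-1/2}).$$

The classical estimate gives the rate $N^{-1/4}$ for the optimal solutions. Theorem 11 improves it to $N^{-1/3}$ under (Z2), to $N^{-1/2}\log N$ under (Z1), and to $N^{-1/2}\sqrt{\log N}$ for the constraints of Theorem 7.
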